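\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assm}[theorem]{Assumption}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sampling with collective variables without detailed balance:\\ Relative error guarantees for steady states and transition times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a high-dimensional metastable diffusion that need not satisfy detailed balance, and to which we have access only through a simulator and a low-dimensional collective variable. We assume that the diffusion is obtained by adding a bounded force to a system whose collective variable windows satisfy a log-Sobolev inequality. We prove that its steady-state probabilities, mean transition times and committors can then be estimated to relative error at a cost polynomial in the number of windows and the inverse accuracy. The cost does not depend on the ambient dimension, on the global relaxation time, or on the size of the quantity being estimated. It carries a prefactor exponential in the local log-Sobolev constant. We prove that this prefactor is necessary, and that if the log-Sobolev inequality is weakened to a spectral gap, then every algorithm needs a number of queries exponential in the dimension. The main tool is a dimension-free Harnack inequality along the collective variable. It implies that a Markov state model with a polynomially long lag has small relative bias in every window, however rarely that window is visited.
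\end{abstract}

\tableofcontents

\section{Introduction}
Many systems in chemistry, biology and climate science are driven by forces that do not derive from a potential. The steady state $\pi$ of such a system has no known density, even up to normalization, and the only access to it is a simulator. One wants averages
\[
\pi[g]=\int g(x)\,\pi(dx),
\]
often of rare events, as well as the mean times and the probabilities of transitions between metastable states. Direct simulation needs a time exponential in the barrier heights.

For equilibrium averages, Lee, Santana-Gijzen and Weare \cite{LSW26} proved that a low-dimensional collective variable (CV) removes this obstacle when its fibers satisfy a log-Sobolev inequality (LSI). They analyze the eigenvector method for umbrella sampling (EMUS) \cite{TVWD16}, which samples biased versions of $\pi\propto e^{-V}$ and combines them by solving an eigenproblem. That method needs the density and gives no kinetic information.

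This paper shows that their hypothesis also suffices for nonequilibrium and kinetic problems. If an arbitrary bounded force is added to a system satisfying it, then the new steady state, transition times and committors can be estimated to relative error from simulation alone. The cost is polynomial in the number of windows, with a prefactor that depends only on local constants. We also show that, out of equilibrium, the LSI cannot be replaced by a spectral gap.

\paragraph{Nonequilibrium umbrella sampling.}
Several methods stratify trajectories along a CV and weight the strata by balancing the flux between them. They include nonequilibrium umbrella sampling \cite{WBD07,DMT18}, steady-state weighted ensemble \cite{HK96,BZZ10} and exact milestoning \cite{BE15}. Their common difficulty is that the distribution inside each stratum is unknown and depends on the weights. Earle and Mattingly \cite{EM21} prove convergence of an idealized version of these iterations. Earle and Van Koten \cite{EV22} prove local convergence, with an asymptotic rate, for the underlying aggregation scheme. We know of no earlier bound on the total simulation cost that is free of both the dimension and the global relaxation time.

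\paragraph{Markov state models.}
An alternative is to start trajectories from fixed distributions in the strata and to run them for a long lag time. The resulting Markov state model is biased. Sarich, No\'e and Sch\"utte \cite{SNS10} bound its error in $L^2(\pi)$ for reversible dynamics, and Hilder and Sharma \cite{HS22} bound coarse-graining errors under an LSI. Such averaged bounds do not give relative error in exponentially rare strata. Aristoff, Webber and Zuckerman \cite{AWZ26} analyze the bias of stationary and kinetic estimates and show that it vanishes when the distributions within the strata are the correct ones. We allow incorrect starting distributions and bound the relative bias in all strata at once.

\paragraph{Relative error guarantees and rare event analysis.}
Cheng and Weare \cite{CW24} show that committors and mean first passage times of suitable finite Markov chains can be estimated from short trajectories with relative asymptotic variance polynomial in the number of states. There every state is resolved, whereas each of our windows contains a high-dimensional fiber. The large deviation analyses of splitting \cite{DD09} and of importance sampling for slow-fast systems \cite{Spi13} give asymptotic efficiency once a suitable subsolution of a Hamilton--Jacobi equation is supplied. Our bounds are non-asymptotic, cover infinite time horizons, and need no such input.

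\subsection{Problem Statement \& Assumptions}
Let $\Omega\subset\R^D$ be a connected Lipschitz domain, let $V$ be continuously differentiable on its closure, and let $m\propto e^{-V}$ be a probability measure on $\Omega$. We study
\begin{equation}\label{e:sde}
dX_t=(-\nabla V+v+b)(X_t)\,dt+\sqrt2\,dB_t,
\end{equation}
reflected at the boundary, where $v$ and $b$ are bounded measurable vector fields. Precisely, $X$ is the diffusion associated with the form $\int(\nabla f\cdot\nabla\phi-\phi\,(v+b)\cdot\nabla f)\,dm$ on $H^1=H^1(m)$. Its generator is $\mathcal L$ and its steady state is $\pi$. The reference measure $m$ appears only in the analysis, and it may differ from $\pi$ by exponentially large factors.

The CV is a $1$-Lipschitz map $\theta:\Omega\to\mathcal A$, where $\mathcal A\subset\R^d$ is a box tiled by $L$ unit cubes $Q_1,\dots,Q_L$. The \emph{windows} are the sets $\Omega_i=\theta^{-1}(Q_i)$, and $m_i=m(\cdot\mid\Omega_i)$. Fix constants $1\le\alpha\le\kappa$ and $0\le\gamma\le1$.

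\begin{assm}[Regularity of the CV]\label{a:cv}
If $Q_i$ and $Q_j$ share a face, then $m(\Omega_i)\le e\,m(\Omega_j)$ and
\[
|m_i[f]-m_j[f]|^2\le\alpha\left(m_i[|\nabla f|^2]+m_j[|\nabla f|^2]\right)\qquad\text{for all }f\in H^1.
\]
\end{assm}

\begin{assm}[Log-Sobolev inequality in the windows]\label{a:lsi}
For all $i$ and all $f\in H^1$,
\[
\Ent_{m_i}(f^2)\le2\kappa\,m_i[|\nabla f|^2].
\]
\end{assm}

\begin{assm}[Nonconservative forces]\label{a:force}
The force $b$ satisfies $|b|\le1$. The flow $v$ preserves $m$, meaning that $\int v\cdot\nabla f\,dm=0$ for all $f\in H^1$, and its CV component satisfies $|\nabla\theta\,v|\le\gamma$.
\end{assm}

The size of $v$ along the fibers does not enter any bound. All local constants enter through
\[
\Gamma=\alpha\kappa\,(1+\gamma^2\kappa).
\]
The unit bounds above are a choice of length scale. The assumptions cover three settings in particular.
\begin{enumerate}
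\item \emph{Forced equilibrium systems.} Let $m$ satisfy the hypotheses of \cite{LSW26}, with fiber LSI constant $C_\theta$ and CV regularity constants $m_\theta$ and $\Lambda$. Let $K$ bound the gradient of the free energy and the added force $b$. With windows of width $1/K$, Lemma~\ref{l:fibers} gives
\[
\alpha=O(m_\theta^{-1}+\Lambda^2C_\theta^2),\qquad\kappa=O(\alpha+K^2C_\theta).
\]
Thus $\Gamma$ does not grow with the diameter of the landscape, while the barrier heights may grow in proportion to it.
\item \emph{Hypotheses on the steady state itself.} One may take $m=\pi$ and $b=0$, so that $v$ is the velocity of the stationary current.
\item \emph{Slow-fast systems.} Let $Z\in[0,1]^d$ and $Y\in\R^{D-d}$ solve
\[
dZ=b_1(Z,Y)\,dt+\sqrt{2\varepsilon}\,dB,\qquad
dY=\varepsilon^{-1}\bigl(b_2(Z,Y)-\nabla U(Y)\bigr)dt+\sqrt{2/\varepsilon}\,dB',
\]
where $e^{-U}$ has LSI constant $\kappa\ge1$, $|b_1|^2+|b_2|^2\le1$, and $1/\varepsilon$ is an integer. Dividing $Z$ and $t$ by $\varepsilon$ gives $\Gamma=\kappa$ and $L=\varepsilon^{-d}$. The relaxation time can be $e^{\Theta(1/\varepsilon)}$.
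\end{enumerate}

We treat stationary and kinetic quantities together. Let $c$ be a \emph{killing rate} that takes a constant value $c_j\in[0,1]$ on each $\Omega_j$, and let $\nu_0$ be an initial law supported in one window, say $\Omega_1$. The \emph{target} is the measure $\mu$ given by
\[
\mu=\pi\quad\text{if }c\equiv0,\qquad\quad
\mu[g]=\E_{\nu_0}\int_0^\infty e^{-\int_0^tc(X_s)ds}g(X_t)\,dt\quad\text{otherwise.}
\]
To interpret it, observe $X$ at the times of a rate-one Poisson process, and let $S,S'$ be disjoint unions of windows. If $c=1_S$, then $\mu[1]$ is the mean time until $X$ is first observed in $S$. If $c=1_{S\cup S'}$, then $\mu(S)$ is the probability that $X$ is observed in $S$ before $S'$. These are what we call the mean transition time and the committor. If $c\equiv1/T$, then $\mu/T$ is the law of $X$ at an exponential time of mean $T$, where $T\ge1$ is arbitrary.

\subsection{Algorithm}
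The algorithm can draw from $\nu_0$, run \eqref{e:sde} from a stored point, and evaluate $\theta$. Its \emph{cost} is the total simulated time plus the number of simulated segments.

Suppose for now that we can sample a law $\nu_i$ on each $\Omega_i$, with $\nu_1=\nu_0$ if $c\not\equiv0$. Section~\ref{s:warm} constructs these laws. For a small $\eta>0$, let
\[
\zeta_i[g]=\E_{\nu_i}\int_0^\infty e^{-\eta t-\int_0^tc(X_s)ds}g(X_t)\,dt,\qquad M_{ij}=\zeta_i(\Omega_j).
\]
The weights $x_1,\dots,x_L$ solve the balance equations
\begin{equation}\label{e:balance}
x_j\sum_l(\eta+c_l)M_{jl}=\eta\sum_ix_iM_{ij}+1\{j=1,\ c\not\equiv0\},\qquad j=1,\dots,L.
\end{equation}
If $c\equiv0$, this is an eigenproblem like the one in EMUS, and we normalize by $\sum_{i,j}x_iM_{ij}=1$. The measure
\[
\mu^\eta=\sum_ix_i\zeta_i
\]
is the target of a \emph{restarted process}, which at rate $\eta$ is redrawn from the law $\nu_i$ of its current window. In other words, $\mu^\eta$ is the prediction of a Markov state model whose lag is exponential with mean $1/\eta$.

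Many entries of $M$ are exponentially small, so we estimate them by splitting. Given target weights $q_1,\dots,q_L>0$ and a rate $\lambda\ge2$, a \emph{tree} for window $i$ starts with one particle drawn from $\nu_i$. A particle in $\Omega_l$ follows \eqref{e:sde} for an exponential time of mean $1/\lambda$ and arrives at a point $y$, say in $\Omega_j$. It records the mass $q_l/(\lambda q_i)$ at $y$. It is then replaced by
\[
\left\lfloor\Bigl(1-\frac{\eta+c_j}{\lambda}\Bigr)\frac{q_l}{q_j}+U\right\rfloor
\]
particles at $y$, where $U$ is an independent uniform variable on $[0,1]$. The output of the tree is the sum of the recorded point masses. This is the weight-window method of particle transport. We aim for $q_j\approx M_{ij}$, a choice used by Cooper and Larsen \cite{CL01}.

\begin{algo}[Umbrella sampling without detailed balance]\label{alg}
The parameters are $\eta,\lambda,N$ and $n_*$.
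\begin{enumerate}
\item For each window $i$, set $\tau=q_1=\dots=q_L=1/\eta$ and repeat the following $n_*+1$ times.
\begin{enumerate}
\item Let $\hat\zeta_i$ be the average of $N$ independent trees, and let $\hat M_{ij}=\hat\zeta_i(\Omega_j)$.
\item Halve $\tau$, and then set $q_j=2\max\{\hat M_{ij},\tau\}$ for all $j$.
\end{enumerate}
\item Solve \eqref{e:balance} with the last $\hat M$ in place of $M$, obtaining $\hat x$.
\item Return $\hat\mu=\sum_i\hat x_i\hat\zeta_i$.
\end{enumerate}
\end{algo}

\subsection{Main theorem}
For a bounded function $g$, let $\bar g$ be the function equal to $\sup_{\Omega_j}|g|$ on each $\Omega_j$. Throughout, $C$ denotes a constant that depends only on $d$, and exponents written $O(1)$ are absolute constants.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:cv}--\ref{a:force} hold, let $\chi^2(\nu_0\|m_1)\le\beta$, and let $\epsilon,\delta\in(0,1)$. Run Algorithm~\ref{alg} with the initialization of Section~\ref{s:warm} and the parameters of Section~\ref{s:pf}. Then for each bounded $g$, with probability at least $1-\delta$,
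\[
|\hat\mu[g]-\mu[g]|\le\epsilon\,\mu[\bar g],
\]
and the cost is bounded as follows.
\begin{enumerate}
\item For the steady state ($c\equiv0$), it is at most
\[
e^{C\Gamma}\left(\frac{L}{\epsilon\delta}\right)^{O(1)}\log(2+\beta).
\]
\item For kinetic quantities ($c\not\equiv0$), it is at most
\[
e^{C\Gamma}\left(\frac{(1+\beta)L}{\epsilon\delta}\right)^{O(1)},
\]
uniformly in $c$.
\end{enumerate}
\end{theorem}

If $g$ is the indicator of a union of windows, then $\bar g=g$. Hence steady-state probabilities, mean transition times and committors are all obtained to relative error $\epsilon$. If $g$ is an $L_g$-log-Lipschitz function of $\theta$, then $\bar g\le e^{L_g\sqrt d}g$, and the error is again relative. When $c\equiv0$, a draw from $\hat\mu$ is within $\epsilon+\delta$ of $\pi$ in total variation on the full space.

The next theorem concerns the prefactor. A \emph{query} either evaluates $b$ at a point, or returns a path of \eqref{e:sde} of duration at most one from a point. The algorithm may choose the points freely.

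\begin{theorem}\label{t:lower}
For every large $n$ there are $\Omega,V,\theta$ with $d=1$, $D=n+1$ and $L=3n^2$ that satisfy Assumptions \ref{a:cv} and \ref{a:lsi} with $\alpha=1$ and $\kappa\le Cn$, and that have the following properties.
\begin{enumerate}
\item Every $m_i$ satisfies a Poincar\'e inequality with a constant independent of $n$.
\item Let $v=0$. Suppose an algorithm knows $\Omega,V,\theta$ and, for every force $|b|\le1$ parallel to $\nabla\theta$, estimates $\pi(\theta>2n^2)$ to additive error $1/4$ with probability at least $2/3$. Then it makes at least $e^{n/64}$ queries in the worst case.
\end{enumerate}
\end{theorem}

So for bounded $\alpha$ and $\gamma=0$, the worst-case prefactor is $e^{\Theta(\kappa)}$. Moreover, a bounded relaxation time in the fibers does not prevent a cost exponential in $D$.

\paragraph{Theory vs.\ practice.} The results have three limitations.
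\begin{enumerate}
\item \textbf{Local constants.} The equilibrium bounds of \cite{LSW26} are polynomial in the LSI constant, so Theorem~\ref{t:main} does not contain them. It is useful when the barriers are large compared with $\Gamma$.
\item \textbf{Observed transitions.} Arrivals are detected at observation times, as they are in simulations. We do not treat exact first hitting times.
\item \textbf{Cost model.} As in \cite{LSW26}, we count continuous simulation time and ignore discretization. The polynomial exponents are large and have not been optimized.
\end{enumerate}

\section{Proof overview}
\paragraph{Harnack inequality.}
A rare event could in principle be dominated by a tiny part of a window that no simulation finds. Section~\ref{s:harnack} excludes this. For positive solutions of the forward or backward equation, we bound the $L^2$ norm on a window by the geometric mean on that window. The proof adapts Moser's method \cite{Mos61}. The LSI replaces the dimension-dependent Sobolev inequality, as in Gross \cite{Gro75}, and exponential weights replace cutoffs, as in Davies \cite{Dav87}. Unlike the dimension-free Harnack inequality of Wang \cite{Wan97}, it requires no curvature bound.

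\paragraph{Bias of the restarts.}
The restarted process makes exponentially many incorrect restarts before it relaxes, so their errors cannot be added one at a time. However, a restart only moves mass within a window. Section~\ref{s:bias} shows that the positive and negative parts of such a perturbation cancel over successive returns to that window, however long the excursions between returns last. The relative bias is therefore of order $L\eta$.

\paragraph{Splitting and initialization.}
In Section~\ref{s:split}, the Harnack inequality shows that the target weights $q_j\approx M_{ij}$ give polynomial relative variance for a whole row of $M$, and that they can be found by halving $\tau$. Section~\ref{s:warm} builds the laws $\nu_i$ from a single cold start. Section~\ref{s:pf} combines these steps.

\paragraph{Lower bound.}
A spectral gap allows a fiber to contain many exponentially rare regions, each left at a small constant rate. In Section~\ref{s:lower}, we reverse the force in one of them. This changes the steady state completely, but the region is hard to find.

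\section{A Harnack Inequality Along the Collective Variable}\label{s:harnack}
Let $z_i$ be the center of $Q_i$, and let $\bar m=\sum_im_i$, which gives mass one to each window. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(m)$, and for $p>0$ we set
\[
\|f\|_p=\bar m[|f|^p]^{1/p},\qquad\|f\|_{p,i}=m_i[|f|^p]^{1/p},\qquad[f]_i=\exp m_i[\log f].
\]
For a bounded rate $k\ge0$ with $k\not\equiv0$, let
\[
G_kg(x)=(k-\mathcal L)^{-1}g(x)=\E_x\int_0^\infty e^{-\int_0^tk(X_s)ds}g(X_t)\,dt.
\]
Its adjoint $G_k^*$ in $L^2(m)$ maps initial densities to occupation densities. We call $h$ a \emph{solution with source $g$ and rate $k$} if $h=G_kg$ or $h=G_k^*g$, where $g\in L^2(m)$ is nonnegative and not zero. Solutions are positive and lie in $H^1$ (Lemma~\ref{l:resolvent}). For $W\ge1$, we call $g$ \emph{$W$-regular} if $\|g\|_{2,j}\le W\|g\|_{1,j}$ for all $j$.

\subsection{Main Result}
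Define
\[
a=C_1\sqrt{\Gamma/\kappa},\qquad\psi_i=e^{-a\dist(\theta,Q_i)},\qquad H=W^5e^{C_2\Gamma},
\]
where first $C_1$ and then $C_2$ are chosen large, depending only on $d$. Since $\psi_i=1$ on $\Omega_i$, we have $\|f\|_{p,i}\le\|\psi_if\|_p$.

\begin{theorem}[Harnack inequality]\label{t:harnack}
Let $h$ be a solution with source $g$ and rate $k\le2$. Let $p=2$, or let $p=4$ and $h$ be bounded. The following hold for all $i,j$.
\begin{enumerate}
\item[(a)] $\Var_{m_i}(\log h)\le C\Gamma$ and $[h]_j\le e^{(a-1)|z_i-z_j|}[h]_i$.
\item[(b)] $\|\psi_ih\|_p\le\max\{\frac14\|\psi_ig\|_p,\ e^{C\Gamma}[h]_i\}$.
\item[(c)] If $p=2$ and $g$ is $W$-regular, or if $g$ is constant on each window, then
\[
\|\psi_ig\|_p+\|\psi_ih\|_p\le H[h]_i.
\]
\end{enumerate}
\end{theorem}

By Jensen's inequality, if $h$ is as in (c) and $h'$ is any solution, then
\begin{equation}\label{e:overlap}
\int_{\Omega_i}hh'\,dm\ \ge\ m(\Omega_i)[h]_i[h']_i\ \ge\ \frac{[h']_i}{H}\int_{\Omega_i}h\,dm.
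\end{equation}

\subsection{Energy Bounds}
By Assumption~\ref{a:cv}, the map $z_i\mapsto-\log m(\Omega_i)$ is $\sqrt d$-Lipschitz. Extend it to $\mathcal A$ with the same constant, compose it with $\theta$, and exponentiate. This gives a function $\omega$ with
\[
C^{-1}\bar m\le\omega m\le C\bar m.
\]
We also use that Assumption~\ref{a:lsi} implies the Poincar\'e inequality $\Var_{m_i}(f)\le\kappa\,m_i[|\nabla f|^2]$.

\begin{lem}[Energy bounds]\label{l:energy}
Let $h$ be a solution with source $g$ and rate $k$. Let $\log\psi$ be an $\ell$-Lipschitz function of $\theta$, where $\ell\ge1$, and put $F=\psi h$.
\begin{enumerate}
\item[(i)] If $k\ge\lambda\ge0$, and either $p=2$, or $p=4$ and $h$ is bounded, then
\[
\|\nabla F^{p/2}\|_2^2+\lambda\|F\|_p^p\le C\ell^2\|F\|_p^p+C\|F\|_p^{p-1}\|\psi g\|_p.
\]
\item[(ii)] If $k\le2$ and $0<p\le1/2$, then $\|\nabla F^{p/2}\|_2^2\le Cp^2(\ell^2+\gamma/p)\|F\|_p^p$.
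\item[(iii)] If $k\le2$, then $m_j[|\nabla\log h|^2+g/h]\le C(1+\gamma^2\kappa)$ for all $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $v$ preserves $m$, the operator $v\cdot\nabla$ is antisymmetric. Hence both kinds of solution satisfy, for all $\phi\in H^1$,
\begin{equation}\label{e:weak}
\int\bigl(\nabla h\cdot\nabla\phi-\phi\,b'\cdot\nabla h-h\,b''\cdot\nabla\phi\mp\phi\,v\cdot\nabla h+kh\phi\bigr)dm=\int g\phi\,dm,
\end{equation}
where $(b',b'')$ is $(b,0)$ or $(0,b)$. Put $w=\log h$. We use test functions $\phi=\Psi h^{p-1}$. When $p<1$, we first replace $h$ by $h+\varepsilon$ in $\phi$, $w$ and $F$, and let $\varepsilon\to0$ at the end. The terms containing $b''$ and $k$ then acquire a factor $h/(h+\varepsilon)\le1$, which does not affect their upper bounds.

For (i) and (ii), take $\Psi=\omega\psi^p$, and set
\[
I=\int\Psi h^p|\nabla w|^2dm,\qquad J=\int\Psi h^p\,dm.
\]
We have $\nabla\phi=\phi\,((p-1)\nabla w+\nabla\log\Psi)$ and $|\nabla\log\Psi|\le C+p\ell$. The flow term is
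\[
\int\phi\,v\cdot\nabla h\,dm=-\frac1p\int\Psi h^p\,v\cdot\nabla\log\Psi\,dm,
\]
and $|v\cdot\nabla\log\Psi|\le\gamma(C+p\ell)$ because $\Psi$ is a function of $\theta$. Therefore \eqref{e:weak} gives
\[
\Bigl|(p-1)I+\int\Psi h^{p-1}(kh-g)\,dm\Bigr|\le C\ell\sqrt{IJ}+C(\ell+\gamma/p)J.
\]
For $p\in\{2,4\}$, Young's inequality yields $I/2+\lambda J\le C\ell^2J+\int\Psi h^{p-1}g\,dm$. For $p\le1/2$, the term containing $g$ has the same sign as $(p-1)I$ and can be dropped, so $I\le C(\ell^2+\gamma/p)J$. Now $J$ is comparable to $\|F\|_p^p$, and $\|\nabla F^{p/2}\|_2^2\le Cp^2(I+\ell^2J)$. This proves (ii), and with H\"older's inequality it proves (i).

For (iii), take $p=0$ and $\Psi=\chi^2$, where $\chi=(1-\dist(\theta,Q_j))_+$. Let $E=\max_lm_l[|\nabla w|^2]$, which is finite for the regularized $w$. The function $\chi$ vanishes outside the at most $3^d$ windows whose cubes touch $Q_j$. Each such window $\Omega_l$ has mass at most $Cm(\Omega_j)$, and
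\[
\|w-m_j[w]\|_{2,l}\le\sqrt{\kappa E}+d\sqrt{2\alpha E}\le C\sqrt{\kappa E}.
\]
So the flow term satisfies
\[
\Bigl|\int\chi^2v\cdot\nabla w\,dm\Bigr|=\Bigl|\int(w-m_j[w])\,v\cdot\nabla\chi^2\,dm\Bigr|\le C\gamma\sqrt{\kappa E}\,m(\Omega_j).
\]
Since $\chi,|\nabla\chi|\le1$, equation \eqref{e:weak} now gives
\[
m_j[|\nabla w|^2+g/h]\le C\bigl(1+\sqrt E+\gamma\sqrt{\kappa E}\bigr).
\]
Maximizing over $j$ shows that $E\le C(1+\gamma^2\kappa)$. Substituting this back proves (iii).
\end{proof}

The measure $\bar m$ satisfies an entropy inequality whose constant does not depend on $L$. Indeed, if $\|f\|_2=1$, then $m_j[f^2]\le1$ for every $j$, and so
\begin{equation}\label{e:flat}
\bar m[f^2\log f^2]=\sum_j\Ent_{m_j}(f^2)+\sum_jm_j[f^2]\log m_j[f^2]\le2\kappa\|\nabla f\|_2^2.
\end{equation}

\begin{lem}[Smoothing]\label{l:smooth}
In the setting of Lemma~\ref{l:energy}(i),
\[
\|\psi h\|_p\le\max\Bigl\{\tfrac14\|\psi g\|_p,\ e^{C\kappa\ell^2}\|\psi h\|_{1/2}\Bigr\}.
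\]
\end{lem}

\begin{proof}
Normalize $\|F\|_p=1$ and suppose that $\|\psi g\|_p\le4$. Then $f=F^{p/2}$ has $\|f\|_2=1$ and $\|\nabla f\|_2^2\le C\ell^2$. Jensen's inequality for the probability measure $f^2\bar m$, followed by \eqref{e:flat}, gives
\[
\|F\|_{1/2}^{1/2}=\bar m[f^{1/p-2}f^2]\ge\exp\Bigl(-\bigl(1-\tfrac1{2p}\bigr)\bar m[f^2\log f^2]\Bigr)\ge e^{-C\kappa\ell^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Section Main Result}
\begin{proof}[Proof of Theorem~\ref{t:harnack}]
(a) The variance bound follows from Lemma~\ref{l:energy}(iii) and the Poincar\'e inequality. By Assumption~\ref{a:cv}, the value of $\log[h]_j$ changes by at most $C\sqrt{\alpha(1+\gamma^2\kappa)}=C\sqrt{\Gamma/\kappa}$ between cubes that share a face. Summing along a lattice path proves the second claim, for $C_1$ large. Since $\dist(\theta,Q_i)\ge|z_i-z_j|-\sqrt d$ on $\Omega_j$, we also obtain
\begin{equation}\label{e:decay}
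[h]_j\,\sup_{\Omega_j}\psi_i\le e^{Ca-|z_i-z_j|}[h]_i.
\end{equation}

(b) Let $F=\psi_ih$. By Lemma~\ref{l:smooth} with $\ell=a$, it suffices to prove
\begin{equation}\label{e:half}
\|F\|_{1/2}\le e^{C\Gamma}[h]_i.
\end{equation}
Put $r_0=c_0/(a\sqrt\kappa)$ with $c_0\le1/2$. Since $\gamma\sqrt\kappa\le a$, Lemma~\ref{l:energy}(ii) gives
\begin{equation}\label{e:small}
\|\nabla F^{r/2}\|_2^2\le Cc_0^{-1}r^2a^2\|F\|_r^r\qquad\text{for }r_0\le r\le1/2.
\end{equation}
Fix $c_0=c_0(d)$ so that the coefficient on the right is at most $1/(8\kappa)$ when $r=r_0$.

Let $\med_j$ denote a median under $m_j$. A median is within one standard deviation of the mean, so
\[
m_j[f^2]\le2(\med_jf)^2+4\kappa\,m_j[|\nabla f|^2].
\]
Take $f=F^{r_0/2}$, sum over $j$, and absorb the gradient term by \eqref{e:small}. This gives $\|F\|_{r_0}^{r_0}\le4\sum_j(\med_jF)^{r_0}$. By (a) and \eqref{e:decay}, we have $\med_jF\le e^{C\sqrt\Gamma-|z_i-z_j|}[h]_i$. Since $r_0^{-2}\le C\Gamma$,
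\[
\|F\|_{r_0}\le(Cr_0^{-d})^{1/r_0}e^{C\sqrt\Gamma}[h]_i\le e^{C\Gamma}[h]_i.
\]
We raise the exponent by Herbst's argument. By \eqref{e:flat} and \eqref{e:small},
\[
\frac{d}{dr}\log\|F\|_r=\frac1{r^2}\,\bar m\Bigl[\frac{F^r}{\|F\|_r^r}\log\frac{F^r}{\|F\|_r^r}\Bigr]\le C\kappa a^2\le C\Gamma.
\]
Integrating from $r_0$ to $1/2$ proves \eqref{e:half}.

(c) H\"older's inequality, Lemma~\ref{l:energy}(iii) and \eqref{e:half} give
\[
\|g\|_{1/3,j}\le\|g/h\|_{1,j}\|h\|_{1/2,j}\le e^{C\Gamma}[h]_j.
\]
If $g$ is $W$-regular, the interpolation inequality $\|g\|_{1,j}\le\|g\|_{1/3,j}^{1/5}\|g\|_{2,j}^{4/5}$ implies $\|g\|_{2,j}\le W^5\|g\|_{1/3,j}$. If $g$ is constant on $\Omega_j$, all its norms on $\Omega_j$ agree. In both cases $\|g\|_{p,j}\le W^5e^{C\Gamma}[h]_j$. Summing over $j$ with \eqref{e:decay} gives $\|\psi_ig\|_p\le W^5e^{C\Gamma}[h]_i$, and (b) completes the proof.
\end{proof}

\section{Relative Error of the Restarted Process}\label{s:bias}
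A law $\nu$ on $\Omega_i$ is \emph{$W$-warm} if $\|d\nu/dm_i\|_{2,i}\le W$. In this section and the next, the laws $\nu_i$ are $W$-warm, and $f_i=d\nu_i/dm$. Every nonnegative combination of the $f_i$ is then $W$-regular.

\subsection{Main Result}
\begin{theorem}[Bias of the Markov state model]\label{t:bias}
If $120H^7L\eta\le1$, then for every killing rate $c$ and every bounded $g$,
\[
|\mu^\eta[g]-\mu[g]|\le120H^7L\eta\;\mu[\bar g].
\]
\end{theorem}

Thus a mean lag of order $H^7L/\epsilon$ gives relative bias $\epsilon$ in every window. The windows need not be metastable, and the laws $\nu_i$ need not be close to the conditional laws of $\mu$.

\subsection{Perturbations Within One Window}
When $c\not\equiv0$, the target has density $\rho=G_c^*f_1$.

\begin{lem}[Local perturbation]\label{l:dipole}
Let $c\not\equiv0$, and let $s\in L^2(m)$ be supported in $\Omega_i$ with $\int s\,dm=0$. Then for every $j$,
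\[
\frac1{\mu(\Omega_j)}\int_{\Omega_j}|G_c^*s|\,dm\le30H^6\,\frac{m(\Omega_i)\|s\|_{2,i}}{\mu(\Omega_i)}.
\]
\end{lem}

\begin{proof}
Write $\|\cdot\|=\|\cdot\|_{2,i}$, and set
\[
\varphi=G_c^*s,\qquad k=c+1_{\Omega_i},\qquad\sigma=s+1_{\Omega_i}\varphi,\qquad h_\pm=G_k^*\sigma_\pm,
\]
where $\sigma_\pm$ are the positive and negative parts of $\sigma$. Then $\varphi=G_k^*\sigma=h_+-h_-$, and so
\begin{equation}\label{e:sigma}
\sigma=h_+-h_-+s\quad\text{on }\Omega_i.
\end{equation}
We first show that $\|\sigma\|\le30H^4\|s\|$. If $\sigma_+$ or $\sigma_-$ vanishes, the steps below hold with $[0]_i=0$.

\emph{Step 1: reduction to geometric means.}
Theorem~\ref{t:harnack}(b) gives $\|h_\pm\|\le\frac14\|\sigma_\pm\|+H[h_\pm]_i$. By \eqref{e:sigma}, $\|\sigma_\pm\|\le\|h_\pm\|+\|s\|$. Together,
\begin{equation}\label{e:step1}
\|h_\pm\|+\|\sigma_\pm\|\le3\|s\|+3H[h_\pm]_i.
\end{equation}

\emph{Step 2: one part is small.}
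Testing \eqref{e:weak} with $\phi=1$ gives $\int kh_\pm\,dm=\int\sigma_\pm\,dm$. Hence
\[
m_i[h_++h_-]\le m_i[|\sigma|]\le m_i[|h_+-h_-|]+\|s\|,
\]
which says that $m_i[\min\{h_+,h_-\}]\le\|s\|/2$. On the other hand, the variance bound in Theorem~\ref{t:harnack}(a) gives
\[
m_i[\log\min\{h_+,h_-\}]\ge\min_\pm\log[h_\pm]_i-C\sqrt\Gamma.
\]
By Jensen's inequality, one of $[h_+]_i$ and $[h_-]_i$ is at most $H\|s\|$. After replacing $s$ by $-s$ if necessary, we have $[h_-]_i\le H\|s\|$. Then \eqref{e:step1} gives $\|h_-\|+\|\sigma_-\|\le6H^2\|s\|$.

\emph{Step 3: the other part is small.}
Let $u=G_kc$. Since $G_cc=1$,
\[
\langle\sigma,u\rangle=\langle\varphi,c\rangle=\langle s,1\rangle=0.
\]
Using \eqref{e:sigma} and Theorem~\ref{t:harnack}(c) for $u$, we get
\[
[h_+]_i[u]_i\le m_i[h_+u]=m_i[(h_--s)u]\le7H^2\|s\|\cdot H[u]_i.
\]
So $[h_+]_i\le7H^3\|s\|$, and \eqref{e:step1} gives $\|\sigma_+\|\le24H^4\|s\|$. This proves the bound on $\|\sigma\|$.

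\emph{Step 4: propagation to window $j$.}
Let $h=G_k1_{\Omega_j}$. By Theorem~\ref{t:harnack}(c),
\[
\int_{\Omega_j}|\varphi|\,dm\le\langle|\sigma|,h\rangle\le30H^5m(\Omega_i)\|s\|\,[h]_i.
\]
Also $\rho=G_k^*(f_1+1_{\Omega_i}\rho)$, so \eqref{e:overlap} gives
\[
\mu(\Omega_j)\ge\int_{\Omega_i}\rho h\,dm\ge H^{-1}\mu(\Omega_i)[h]_i.
\]
Dividing the two bounds proves the lemma.
\end{proof}

\subsection{Proof of Section Main Result}
\begin{proof}[Proof of Theorem~\ref{t:bias}]
First let $c\not\equiv0$. The weights $x_i$ are positive by Lemma~\ref{l:tree}, and $\mu^\eta$ has density $\rho^\eta=G_{c+\eta}^*\sum_ix_if_i$. Since $\sum_l(\eta+c_l)M_{jl}=1$, equation \eqref{e:balance} reads $x_j=\eta\mu^\eta(\Omega_j)+1\{j=1\}$. Therefore
\[
(c-\mathcal L^*)\rho^\eta=f_1+\sum_is_i,\qquad s_i=\eta\bigl(\mu^\eta(\Omega_i)f_i-1_{\Omega_i}\rho^\eta\bigr),
\]
and so $\rho^\eta-\rho=\sum_iG_c^*s_i$. Each $s_i$ is supported in $\Omega_i$ and has integral zero. Theorem~\ref{t:harnack}(c), applied to $\rho^\eta$, gives
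\[
m(\Omega_i)\|s_i\|_{2,i}\le\eta(W+H)\mu^\eta(\Omega_i)\le2H\eta\,\mu^\eta(\Omega_i).
\]
Let $\Delta=\max_j\mu(\Omega_j)^{-1}\int_{\Omega_j}|\rho^\eta-\rho|\,dm$, which is finite. By Lemma~\ref{l:dipole},
\[
\Delta\le60H^7\eta\sum_i\frac{\mu^\eta(\Omega_i)}{\mu(\Omega_i)}\le60H^7L\eta\,(1+\Delta).
\]
Hence $\Delta\le120H^7L\eta$, which proves the claim.

For $c\equiv0$, apply this result with the constant rate $c\equiv\varepsilon$, multiply by $\varepsilon$, and let $\varepsilon\to0$. By Theorem~\ref{t:harnack}(c), the probability densities $\varepsilon G_\varepsilon^*f_1$ are bounded in $L^2(m)$. Their weak limit points are invariant, so they converge weakly to $d\pi/dm$. The measures $\zeta_i$ converge to those for $c\equiv0$. Summing \eqref{e:balance} gives $\sum_{i,j}\varepsilon x_iM_{ij}=1$. So $\varepsilon x$ stays bounded, and each of its limit points is the unique normalized solution of \eqref{e:balance} for $c\equiv0$. The inequality therefore passes to the limit.
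\end{proof}

\section{Analysis of the Splitting Estimator}\label{s:split}
Fix a window $i$ and $\eta\in(0,1]$. Write $\zeta=\zeta_i$, $M_j=M_{ij}$ and $k=c+\eta$. Let $P=\lambda G_\lambda$ be the transition kernel of one segment. We take $\lambda=Ca^2$ so large that Lemma~\ref{l:energy}(i), with $p=2$ and $\psi=\psi_l^2$, gives
\begin{equation}\label{e:P}
\|Pf\|_{2,l}\le C\|\psi_l^2f\|_2\qquad\text{for all $l$ and all $f\ge0$.}
\end{equation}

\subsection{Main Result}
\begin{theorem}\label{t:split}
For $\epsilon,\delta\in(0,1)$, the parameters $N$ and $n_*$ can be chosen so that the following holds for each bounded $g$. With probability at least $1-\delta$, Step 1 of Algorithm~\ref{alg} for window $i$ costs at most $(HL/\eta\epsilon\delta)^{O(1)}$, and
\[
|\hat M_{ij}-M_{ij}|\le\epsilon M_{ij}\ \text{ for all }j,\qquad|\hat\zeta_i[g]-\zeta_i[g]|\le\epsilon\,\zeta_i[\bar g].
\]
\end{theorem}

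\subsection{Variance of One Tree}
For $\tau\le1/\eta$, call the target weights \emph{$\tau$-admissible} if
\[
\max\{M_j,\tau\}\le q_j\le3\max\{M_j,\tau\}\qquad\text{for all }j.
\]

\begin{lem}\label{l:var}
We have $H^{-2L}\le M_j\le1/\eta$ for all $j$. A tree $T$ with $\tau$-admissible weights has $\E T=\zeta$, and its expected number of segments is at most $1+3\lambda L/\eta$. If $|g|\le1_{\Omega_j}$, then
\[
\Var(T[g])\le\mathcal V\max\{M_j,\tau\}^2,\qquad\text{where }\mathcal V=H^9L^2\eta^{-4}.
\]
\end{lem}

\begin{proof}
\emph{Size of the entries.}
The upper bound is clear. The density of $\zeta$ is $\varrho=G_k^*f_i$, and Theorem~\ref{t:harnack}(c) gives
\begin{equation}\label{e:dens}
m(\Omega_l)\bigl(\|f_i\|_{2,l}+\|\varrho\|_{2,l}\bigr)\le Hm(\Omega_l)[\varrho]_l\le HM_l.
\end{equation}
Taking $l=i$ shows that $M_i\ge m(\Omega_i)[\varrho]_i\ge1/H$. Any two cubes are joined by a lattice path of length less than $L$. So Theorem~\ref{t:harnack}(a) and Assumption~\ref{a:cv} give $M_j\ge e^{-aL}/H\ge H^{-2L}$.

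\emph{Mean and cost.}
Regard $q$ as a function that is constant on windows, and give a particle at $x$ the weight $q(x)/q_i$. Let $\Xi$ be the expected weighted measure of the starting points of all segments. Branching multiplies the expected weight by $1-k/\lambda$, so
\[
\Xi=\sum_{n\ge0}\nu_i\bigl(P(1-k/\lambda)\bigr)^n.
\]
The function $u=G_kg$ satisfies the resolvent identity
\begin{equation}\label{e:res}
u=P\bigl(g/\lambda+(1-k/\lambda)u\bigr).
\end{equation}
Iterating it gives $\E T=\Xi P/\lambda=\zeta$, and then $\Xi=\nu_i+(\lambda-k)\zeta$. The expected number of segments is $q_i\,\Xi[1/q]\le1+\lambda Lq_i\le1+3\lambda L/\eta$.

\emph{Variance.}
Let $h=G_k1_{\Omega_j}$, so that $|u|\le h\le1/\eta$. After each generation, add the recorded integral of $g$ to the weighted sum of $u$ over the living particles. By \eqref{e:res} this is a martingale. It converges to $T[g]$ because the tree is almost surely finite.

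A particle that moves from $x$ to $y$ has an offspring number whose variance is at most its mean, and hence at most $q(x)/q(y)$. So the contribution of this particle to the next generation has conditional second moment at most
\[
\frac{q(x)}{q_i^2}\Bigl(q(x)\,P\bigl[(1_{\Omega_j}+h)^2\bigr](x)+P[qh^2](x)\Bigr).
\]
Different particles are conditionally independent, so we may sum this bound over all of them. For the root, the second moment also covers the randomness of the starting point. We obtain
\[
\Var(T[g])\le q_i^{-1}\Bigl(\Xi\bigl[q\,P(1_{\Omega_j}+h)^2\bigr]+\lambda\zeta[qh^2]\Bigr).
\]
By \eqref{e:dens}, both $\Xi$ and $\lambda\zeta$ integrate a function $\Phi\ge0$ over $\Omega_l$ to at most $\lambda HM_l\|\Phi\|_{2,l}$. By \eqref{e:P} and Theorem~\ref{t:harnack}(c) with $p=4$,
\[
\|P(1_{\Omega_j}+h)^2\|_{2,l}+\|h^2\|_{2,l}\le CH^2[h]_l^2.
\]
Let $S=\sum_lM_l[h]_l$. Using $q_i\ge1/H$ and $q_l\le3(M_l+\tau)$, we get
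\begin{equation}\label{e:varS}
\Var(T[g])\le C\lambda H^4\sum_lq_lM_l[h]_l^2\le C\lambda H^4(S^2+\tau S/\eta).
\end{equation}

It remains to bound $S$. Let $p(t)=\E_{\nu_i}[e^{-\int_0^tk(X_s)ds}1_{\Omega_j}(X_t)]$. Then $p(t)\le e^{-\eta t}$ and $\int_0^\infty p\,dt=M_j$. By \eqref{e:overlap},
\[
S\le H\langle\varrho,h\rangle=H\,\nu_i[G_k^21_{\Omega_j}]=H\int_0^\infty tp(t)\,dt.
\]
Split the integral at $t_0=4L\eta^{-1}\log H$. The first part is at most $t_0M_j$. The second is at most $2\eta^{-2}e^{-\eta t_0/2}=2\eta^{-2}H^{-2L}\le2\eta^{-2}M_j$. Hence $S\le6LH^2\eta^{-2}M_j$. Substituting in \eqref{e:varS} and using $C\lambda\le H$ proves the lemma.
\end{proof}

\subsection{Proof of Section Main Result}
\begin{proof}[Proof of Theorem~\ref{t:split}]
Take $n_*=\lceil\log_2(H^{2L}/\eta)\rceil$ and $N=\lceil36\mathcal VLn_*/(\epsilon^2\delta)\rceil$. The initial weights are $(1/\eta)$-admissible. Suppose a round starts with $\tau$-admissible weights. By Chebyshev's inequality, except with probability $16\mathcal VL/N$,
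\[
|\hat M_{ij}-M_j|\le\tfrac14\max\{M_j,\tau\}\le\tfrac12\max\{M_j,\tau/2\}\qquad\text{for all }j.
\]
The updated weights are then $(\tau/2)$-admissible.

In the last round $\tau\le H^{-2L}\le\min_jM_j$. Apply Lemma~\ref{l:var} and Chebyshev's inequality to the $2L$ functions $1_{\Omega_j}$ and $g1_{\Omega_j}$, and sum the errors for the latter over $j$. This gives both estimates, except with probability $2\mathcal VL/(N\epsilon^2)$. The total failure probability is at most $\delta/2$.

The rounds that start with admissible weights have total expected cost at most $2(n_*+1)N(1+3\lambda L/\eta)$. Markov's inequality gives the cost bound.
\end{proof}

\section{Efficient Sampling}\label{s:warm}
The laws $\nu_i$ need to be warm, but they need not be accurate. This allows us to construct all of them from $\nu_0$, without knowing $m$.

\begin{proposition}[One warm window]\label{p:one}
Let $\chi^2(\nu_0\|m_1)\le\beta$. With probability at least $1-\delta$, we obtain a sampler for an $(e^{C\Gamma}L^2/\delta)$-warm law on some window. The expected cost of the construction, and of each sample, is $O(L\delta^{-1}\log(2+\beta))$.
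\end{proposition}

\begin{proof}
Let $h_0=d\nu_0/dm$ and $h_{n+1}=G_1^*h_n$. Then $h_n$ is the density of $X$ after $n$ exponential times of mean one. Take $\psi=1/\omega$, which is comparable to $m(\Omega_j)$ on $\Omega_j$. We have $\|\psi h_0\|_2\le C\sqrt{1+\beta}$ and $\|\psi h_n\|_{1/2}\le L\|\psi h_n\|_1\le CL$. By Lemma~\ref{l:smooth},
\[
\|\psi h_{n+1}\|_2\le\max\bigl\{\tfrac14\|\psi h_n\|_2,\ e^{C\Gamma}L\bigr\}.
\]
For $n=\lceil\log(2+\beta)\rceil$, it follows that $m(\Omega_j)\|h_n\|_{2,j}\le e^{C\Gamma}L$ for all $j$. Draw one point from $h_nm$. With probability at least $1-\delta$, its window has mass at least $\delta/L$ under $h_nm$. The law $h_nm$ conditioned on that window has the stated warmness, and we sample it by rejection.
\end{proof}

\begin{proposition}[All windows]\label{p:all}
Suppose we have a $W_0$-warm sampler on one window, and let $H_0=W_0^5e^{C_2\Gamma}$. With probability at least $1-\delta$, we obtain a $12H_0$-warm sampler on every window. Counting each use of the given sampler as one unit, the construction costs $(H_0L/\delta)^{O(1)}$, and each new sample has expected cost $(H_0L)^{O(1)}$.
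\end{proposition}

\begin{proof}
Run the first $n_*$ rounds of Step 1 of Algorithm~\ref{alg} from the given window, with $c\equiv0$ and $\eta=1$. By the proof of Theorem~\ref{t:split}, with probability at least $1-\delta$ this respects the cost bound and gives $M_j\le q_j\le3M_j$ for all $j$. Freeze these weights.

To sample in $\Omega_j$, let $\hat\zeta$ be the average of $\lceil8\mathcal V\rceil$ fresh trees. If $\hat\zeta(\Omega_j)\ge q_j/6$, return a point from the normalized restriction of $\hat\zeta$ to $\Omega_j$. Otherwise, try again. Each attempt succeeds with probability at least $1/2$, by Chebyshev's inequality. So the output law is at most
\[
2\cdot\frac6{q_j}\,\E\hat\zeta|_{\Omega_j}\le12\,\frac{\zeta|_{\Omega_j}}{M_j}.
\]
By \eqref{e:dens}, the law $\zeta|_{\Omega_j}/M_j$ is $H_0$-warm.
\end{proof}

\section{Proof of Main Theorem}\label{s:pf}
\begin{proof}[Proof of Theorem~\ref{t:main}]
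If $c\equiv0$, apply Propositions \ref{p:one} and \ref{p:all}, each with failure probability $\delta/4$. This gives $W$-warm laws with $W=(e^{C\Gamma}L/\delta)^{O(1)}$. If $c\not\equiv0$, keep $\nu_1=\nu_0$, which is $\sqrt{1+\beta}$-warm, and apply Proposition~\ref{p:all} for the other windows. This gives $W=(e^{C\Gamma}(1+\beta))^{O(1)}$. Condition on the outcome of the construction, and set
\[
\eta=\frac{\epsilon}{480H^7L},\qquad\epsilon'=\frac{\epsilon}{100L}.
\]
Theorem~\ref{t:bias} gives $|\mu^\eta[g]-\mu[g]|\le\frac\epsilon4\mu[\bar g]$ and $\mu^\eta[\bar g]\le\frac54\mu[\bar g]$.

Apply Theorem~\ref{t:split} to every window, with accuracy $\epsilon'$ and failure probability $\delta/(4L)$. Then $|\log(\hat M_{ij}/M_{ij})|\le2\epsilon'$ for all $i,j$, so Lemma~\ref{l:tree} gives $|\hat x_i/x_i-1|\le\epsilon/20$. Therefore
\[
|\hat\mu[g]-\mu^\eta[g]|\le\sum_i\bigl(|\hat x_i-x_i|+\epsilon'\hat x_i\bigr)\zeta_i[\bar g]\le\frac\epsilon{10}\mu^\eta[\bar g]\le\frac\epsilon8\mu[\bar g].
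\]
This proves the error bound.

Algorithm~\ref{alg} costs $(HL/\epsilon\delta)^{O(1)}$ and draws at most that many samples from the laws $\nu_i$. Section~\ref{s:warm} bounds the expected cost of these samples. Markov's inequality, with the remaining failure probability $\delta/4$, gives the stated totals.
\end{proof}

\section{Proof of the Lower Bound}\label{s:lower}
We hide a feature in a random direction, a standard device in sampling lower bounds (see, e.g., \cite{GLR18}). The standard functional inequalities used below can be found in \cite{BGL14}.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $N=n^2$, let $R$ be a large absolute constant, and set
\[
\Omega=(0,3N)\times\{y\in\R^n:\sqrt n<|y|<2Rn\},\qquad\theta(z,y)=z,\qquad V=\frac{|y|}{10}+(n-1)\log|y|.
\]
Under $m$, the variables $z$, $r=|y|$ and $\xi=y/|y|$ are independent. The variables $z$ and $\xi$ are uniform, and $r$ has density proportional to $e^{-r/10}$. Let $\nu$ be the law of $y$.

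\emph{Functional inequalities.}
The difference $m_{i+1}[f]-m_i[f]$ is the integral of $\partial_zf$ against a tent function of height one. So Assumption~\ref{a:cv} holds with $\alpha=1$, by Cauchy--Schwarz.

The variable $r-\sqrt n$ has the law of $5|Z'|^2$, where $Z'$ is a standard planar Gaussian conditioned on a disc of radius $O(\sqrt n)$. It is thus an $O(\sqrt n)$-Lipschitz image of a law with LSI constant one, and it has LSI constant $O(n)$. The sphere has LSI constant $1/(n-1)$, and $|\nabla_\xi f|\le2Rn|\nabla f|$. Tensorization gives $\kappa\le Cn$.

The law of $r$ has Poincar\'e constant at most $400$, and the event $r\le\sqrt n+1$ has probability at least $1/11$. For a function $f(y)$, let $\tilde f(\xi)$ be its mean given $\xi$ and this event. Then $\nu[(f-\tilde f)^2]\le C\nu[|\partial_rf|^2]$, and
\[
\Var_\nu(\tilde f)\le\frac{\nu[|\nabla_\xi\tilde f|^2]}{n-1}\le\frac{11(\sqrt n+1)^2}{n-1}\,\nu[|\nabla f|^2].
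\]
So $\nu$, and hence each $m_i$, has a bounded Poincar\'e constant.

\emph{The forces.}
For a unit vector $u$, let $S_u=\{r>Rn,\ \xi\cdot u>1/2\}$. For $S=S_u$ or $S=\emptyset$, let $b$ point in the $z$ direction, with value $+1$ if $z>2N$ or $y\in S$, and with value $-1$ otherwise. Write $X=(Z,Y)$. The process $Y$ is autonomous, is reversible for $\nu$, and does not depend on $S$.

Testing stationarity with functions of $z$ shows that the stationary density $p$ of $Z$ satisfies $p'(z)=p(z)\,\pi[b_z\mid z]$. Hence $\log p$ is $1$-Lipschitz, and
\begin{equation}\label{e:right}
\pi(z>2N)=p(2N)(e^N-1).
\end{equation}
For $S=\emptyset$ we have $p(z)\propto e^{|z-2N|}$, and so $\pi(z>2N)\le e^{-N}$.

\emph{The set $S_u$ is left slowly.}
Let $\phi=(Rn)^{-1}(r-Rn)_+(\xi\cdot u-\frac12)_+$. Then $0\le\phi\le1$, $\phi$ vanishes off $S_u$, and $\nu[\phi^2]\ge e^{-Cn}$. The density of $\xi\cdot u$ is proportional to $(1-s^2)^{(n-3)/2}$. It is log-concave, and its logarithmic derivative is of order $-n$ near $s=1/2$. Hence $\nu(\xi\cdot u>\frac12)\le C'n^2\,\nu[(\xi\cdot u-\frac12)_+^2]$, where $C'$ does not depend on $R$. For $R$ and $n$ large, it follows that
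\[
\frac{\nu[|\nabla\phi|^2]}{\nu[\phi^2]}\le\frac1{200}+o(1)+\frac{C'}{R^2}\le\frac1{100}.
\]
Let $P_t^u$ be the semigroup of $Y$ killed on leaving $S_u$. By Jensen's inequality for the spectral measure of $\phi$,
\begin{equation}\label{e:stay}
\Pr\nolimits_\nu(Y_t\in S_u\text{ for all }t\le4N)\ge\nu[\phi P^u_{4N}\phi]\ge e^{-Cn-N/25}\ge e^{-N/20}.
\end{equation}

\emph{The set $S_u$ moves the steady state.}
We claim that $\pi(z>2N)>3/4$ when $S=S_u$. Suppose not, and start $X$ from $\pi$ conditioned on $z\le2N$. Then $Y_0$ has density at most $4$ with respect to $\nu$. By the Poincar\'e inequality, the law of $Y_{N^2}$ is within $e^{-N^2/C}$ of $\nu$ in total variation. By \eqref{e:stay}, $Y$ stays in $S_u$ throughout $[N^2,N^2+4N]$ with probability at least $\frac12e^{-N/20}$. Independently, the Brownian motion driving $Z$ has a nonnegative increment over this interval with probability $1/2$. When both events occur, $Z$ has drift $+1$ for time $4N$, and so it has reached $2N$ by time $N^2+4N$.

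After reaching $2N$, the process $Z$ stays within distance $2$ of it for a unit time with probability at least $1/C$. By stationarity,
\[
(N^2+4N+1)\,\pi(|z-2N|\le2)\ge C^{-1}e^{-N/20}.
\]
So $p(2N)\ge e^{-N/10}$ for large $n$. Then the right side of \eqref{e:right} exceeds one, a contradiction.

\emph{The set $S_u$ is hard to find.}
Run the algorithm with $S=\emptyset$, and let $u$ be uniform and independent of the run. Consider one query, and the first moment during it at which $r\ge Rn$. At that moment $\xi\cdot u\le1/4$, except with probability $e^{-n/32}$ over $u$. This handles evaluations of $b$.

For paths, note that $Y$ has generator $\partial_r^2-\frac1{10}\partial_r+r^{-2}\Delta_\xi$. Except with probability $Ce^{-n^2/C}$, the radius stays above $Rn/2$ for the rest of the query. While it does, $\xi\cdot u$ has drift $O(1/n)$ and quadratic variation $O(1/n^2)$. So it increases by $1/4$ with probability at most $Ce^{-n^2/C}$. Each query therefore touches $S_u$ with probability at most $2e^{-n/32}$.

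The runs with $S=\emptyset$ and $S=S_u$ can be coupled to agree until a query touches $S_u$. With fewer than $e^{n/64}$ queries, they agree with probability $1-o(1)$. But a correct answer is below $1/2$ in the first run and above $1/2$ in the second. The two runs cannot both be correct with probability $2/3$.
\end{proof}

\appendix
\section{Appendix}

\begin{lem}[Resolvents]\label{l:resolvent}
For bounded $k\ge0$ with $k\not\equiv0$, the operators $G_k$ and $G_k^*$ map $L^2(m)$ boundedly into $H^1$. They send nonzero nonnegative functions to positive functions. The diffusion has exactly one invariant probability density in $L^2(m)$.
\end{lem}

\begin{proof}
By Assumption~\ref{a:lsi}, a bounded set in $H^1$ is uniformly square integrable. Together with Rellich's theorem on compact subsets of $\Omega$, this shows that $H^1$ embeds compactly in $L^2(m)$. Since $b$, $v$ and $k$ are bounded, $\mathcal L-k$ generates a positive analytic semigroup with compact resolvent. The semigroup is irreducible by the strong maximum principle on the connected set $\Omega$.

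By the Krein--Rutman theorem, its exponential growth rate $s$ is a simple eigenvalue of $\mathcal L^*-k$, with a positive eigenfunction $\rho$. Testing with the constant function gives $s\int\rho\,dm=-\int k\rho\,dm$. If $k\not\equiv0$, then $s<0$, which gives the claims about $G_k$ and $G_k^*$. If $k\equiv0$, then $s=0$, and the normalized $\rho$ is the invariant density.
\end{proof}

The next lemma is a form of O'Cinneide's perturbation bound \cite{OC93}.

\begin{lem}[Stability of the weights]\label{l:tree}
For every matrix $M$ with positive entries, \eqref{e:balance} has a unique solution $x$ (normalized if $c\equiv0$), and it is positive. If $|\log(\hat M_{ij}/M_{ij})|\le\epsilon$ for all $i,j$, then $|\log(\hat x_i/x_i)|\le2L\epsilon$ for all $i$.
\end{lem}

\begin{proof}
We use the Markov chain tree theorem \cite{AT89}. It states that the stationary weight of a state $i$ in an irreducible finite chain is proportional to the sum $T_i$, over spanning trees directed toward $i$, of the product of the rates on the edges.

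Let $c\not\equiv0$. Add a state $\dagger$, and consider the chain with rate $\eta M_{ij}$ from $i$ to $j$, rate $\sum_lc_lM_{il}$ from $i$ to $\dagger$, and rate one from $\dagger$ to $1$. Equation \eqref{e:balance} says that $(x,1)$ is a stationary measure of this chain. So $x_i=T_i/T_\dagger$. If $c\equiv0$, we omit $\dagger$ and obtain $x_i=T_i/\sum_{j,l}T_jM_{jl}$. In both cases $x_i$ is a ratio of polynomials in the entries of $M$, with nonnegative coefficients and degree at most $L$. The bound follows.
\end{proof}

\begin{lem}[From fibers to windows]\label{l:fibers}
Let $\theta$ be smooth on $\R^D$, let $\Omega$ be the preimage of an open box tiled by cubes of side $1/K$, and suppose that $J=\nabla\theta$ satisfies $m_\theta I\preceq JJ^{\mathsf T}\preceq I$. As in \cite{LSW26}, suppose that the log-density of $\theta_\#m$ is $K$-Lipschitz, that each $m(\cdot\mid\theta=z)$ has LSI constant $C_\theta$, and that the local mean force $\mathcal F$ has derivative of norm at most $\Lambda$ along the fibers. After lengths are multiplied by $K$, Assumptions \ref{a:cv} and \ref{a:lsi} hold with
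\[
\alpha=C(m_\theta^{-1}+\Lambda^2C_\theta^2),\qquad\kappa=K^2C_\theta+\alpha.
\]
\end{lem}

\begin{proof}
Rescaling multiplies $C_\theta$ by $K^2$ and leaves $m_\theta$ and $\Lambda C_\theta$ unchanged, so we may take $K=1$. Cubes that share a face then have masses within a factor $e$. By the Holley--Stroock lemma, the marginal restricted to one cube, or to two such cubes, has LSI constant at most $C$.

Leli\`evre's two-scale theorem \cite[Theorem 1.2]{Lel09}, in the form given in \cite[Section 4.1]{LSW26}, states that a marginal LSI constant $C_0$ gives the full measure an LSI constant of at most $C_\theta+C_0(m_\theta^{-1}+\Lambda^2C_\theta^2)$. This gives $\kappa$.

For $\alpha$, we use the formula for the derivative of a conditional mean from \cite{Lel09},
\[
\nabla_zm[f\mid z]=m[(JJ^{\mathsf T})^{-1}J\nabla f\mid z]-\operatorname{Cov}_m(f,\mathcal F\mid z).
\]
By the Poincar\'e inequality on the fiber, the square of its norm is at most $2(m_\theta^{-1}+\Lambda^2C_\theta^2)\,m[|\nabla f|^2\mid z]$. Applying the Poincar\'e inequality of the marginal on two adjacent cubes to $z\mapsto m[f\mid z]$ gives Assumption~\ref{a:cv}.
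\end{proof}

\end{document}
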